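# PSEUDOMONOTONE OR INTEGRABLE: A CONVERSE OF THE EXTRAGRADIENT THEOREM FOR ANALYTIC OPERATORS WITH THIN ZERO SET

Claude

*Autonomous unpublished manuscript*

*We study how far the monotonicity hypothesis of the extragradient method can be weakened. Let $\varphi$ be a real-analytic operator on an open convex subset of a real Hilbert space of dimension at least three. Assume that its zeros are isolated or, more generally, form a thin set. We prove that the iterates, with stepsize below half the inverse Lipschitz constant, approach the solution set on every compact convex set and in every equivalent inner product if and only if $\varphi$ is, away from its zeros, either pseudomonotone or locally a positive multiple of a gradient. For every other such operator we construct an inner product and a three-dimensional problem with a unique solution on which the method fails. It does so under every stepsize rule obeying a prescribed bound, and from all but a prescribed fraction of the starting points.*

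**Keywords:** Variational inequality, pseudomonotone operator, extragradient method, integrability, converse theorem.

**MSC2020:** 47H05, 47J20, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with $\dim H\ge 3$, the set $U\subset H$ is nonempty, open and convex, and $\varphi:U\to H$ is continuously differentiable. For a nonempty closed convex set $C\subset U$, we write $VI(C,\varphi)$ for the set of points $x\in C$ with

$$\langle \varphi(x),y-x\rangle\ge 0,\quad \forall y\in C. \tag{1}$$

The simplest method for (1) is the projection algorithm

$$x_{n+1}=P_C[x_n-\tau\varphi(x_n)], \tag{2}$$

which can fail for monotone operators. Korpelevich [14] removed this defect by the extragradient method

$$u_n=P_C[x_n-\tau\varphi(x_n)],\qquad x_{n+1}=P_C[x_n-\tau\varphi(u_n)]. \tag{3}$$

Much later work has relaxed the hypotheses on $\varphi$. Ceng, Teboulle and Yao [5] treated pseudomonotone operators that are sequentially weak-to-strong continuous. Vuong [17] needed only weak sequential continuity. Yin and Shahzad [18] reduced this to demiclosedness at zero, for a viscosity method with line search. Apart from Lipschitz continuity, their two hypotheses on the operator concern the whole space, so one verification serves all feasible sets. These hypotheses, like problem (1) itself, are also unaffected by passing to an equivalent inner product.

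This suggests a converse question. *Which operators make (3) work for every feasible set and every equivalent inner product?* In particular, is there a wider notion of generalized monotonicity that would serve as well as pseudomonotonicity?

Known results do not answer this. The Minty condition [1, 16] and the weak Minty condition [15] are sufficient conditions for solving one given problem. John [12] characterized classes of generalized monotone operators through Minty solutions, but convergence does not require such a solution. Hsieh, Mertikopoulos and Cevher [10] exhibited spurious attractors for particular operators. Stability of a matrix under all positive definite multipliers is classical [4], but it concerns one solution, and an iteration repelled by one solution may converge to another.

We answer the question, on compact feasible sets, for analytic operators with thin zero set (Theorem 3.2). Only two kinds occur: operators that are pseudomonotone off their zeros, and integrable ones, which off their zeros are locally positive multiples of gradients. For $C^1$ operators with thin zero set that are integrable on no open set, only the first kind occurs. With no assumption on the zeros, an analytic $\varphi$ works for all the shifted operators $\varphi-q$ exactly when it is monotone or a gradient.

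The main step is Theorem 3.1, which holds for all $C^1$ operators. It turns a condition on the derivative at a single point into a problem with a unique solution that repels the iteration. It covers (2), (3) and the correction step of [18], with arbitrary bounded stepsize rules. In the other direction, convergence for integrable operators is deduced from Haefliger's theorem on analytic foliations.

The change of inner product can be replaced by adding two slack variables (Corollary 3.4). We do not classify the operators that work in one fixed inner product without such variables.

## 2. Preliminaries

By a *metric* we mean a self-adjoint, strongly positive, bounded linear operator $G$ on $H$. Put $\langle x,y\rangle_G=\langle Gx,y\rangle$ and $\varphi_G=G^{-1}\varphi$, so that $\langle\varphi_G(x),v\rangle_G=\langle\varphi(x),v\rangle$. The associated projection $P_C^G$ is nonexpansive in $\|\cdot\|_G$ and satisfies

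$$\langle x-P^G_C[x],\,y-P^G_C[x]\rangle_G\le 0,\quad \forall x\in H,\ y\in C. \tag{4}$$

For any $\tau>0$, the set $VI(C,\varphi)$ consists of the fixed points of $P_C^G[I-\tau\varphi_G]$. Running (3) *in the metric $G$* means using $P_C^G$ and $\varphi_G$. For compact convex $C$, let $L(C,G)$ be the least Lipschitz constant of $\varphi_G$ on $C$ in $\|\cdot\|_G$. A *Minty point* of $C$ is a point $q\in C$ with $\langle\varphi(y),y-q\rangle\ge0$ for all $y\in C$.

Let $Z=\{x\in U:\varphi(x)=0\}$. We call $Z$ *thin* if the convex hull of any three points of $U$ has arbitrarily small translates that miss $Z$. Since $Z$ is closed in $U$, the same then holds for finite unions of such triangles. Isolated zeros form a thin set, as one sees by translating in a direction transverse to the triangle. In $\mathbb R^d$, so does a zero set of vanishing $(d-2)$-dimensional Hausdorff measure, because its projection along any plane is a null set.

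For $x\in U\setminus Z$, define the *tangential form*

$$b_x(v,v')=\langle D\varphi(x)v,v'\rangle,\qquad v,v'\in\varphi(x)^\perp. \tag{5}$$

It is *nonnegative* if $b_x(v,v)\ge0$ for all such $v$. An oriented segment $[x,y]\subset U$ is *descending* if $\langle\varphi(v),y-x\rangle<0$ for all $v\in[x,y]$. This is an open condition on $(x,y)$.

We call the operator $\varphi$

(i) *pseudomonotone* if, for all $x,y\in U$,

$$\langle\varphi(x),y-x\rangle\ge0\ \Rightarrow\ \langle\varphi(y),y-x\rangle\ge0; \tag{6}$$

(ii) *pseudomonotone off its zeros* if (6) holds whenever $x\notin Z$;

(iii) *integrable* if $b_x$ is symmetric for every $x\notin Z$;

(iv) *acyclic* if no closed polygon in $U$ has only descending edges.

For the one-form $\omega=\langle\varphi(x),dx\rangle$ we have

$$d\omega_x(v,v')=\langle D\varphi(x)v,v'\rangle-\langle D\varphi(x)v',v\rangle. \tag{7}$$

Hence $b_x$ is symmetric exactly when $\omega\wedge d\omega$ vanishes at $x$. By the Frobenius theorem, an analytic $\varphi$ is integrable exactly when it is a positive multiple of a gradient near each point of $U\setminus Z$. Semidefiniteness and symmetry of forms like (5) are familiar in demand theory [11, 13], where acyclicity is known as Ville's axiom.

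**Lemma 2.1** ([8]). *Let $C$ be nonempty, compact and convex, and let $K(y)\subset C$ be closed for each $y\in C$. If $\mathrm{co}\{y_1,\dots,y_m\}\subset\bigcup_iK(y_i)$ for all finite families, then $\bigcap_{y\in C}K(y)\ne\emptyset$.*

**Lemma 2.2** (Haefliger [9]; see also [3]). *Let $\omega$ be a nowhere vanishing real-analytic one-form on an open set $V\subset\mathbb R^d$, with $\omega\wedge d\omega=0$. Then no smooth closed curve $\gamma$ with $\omega(\gamma')\neq0$ everywhere is null-homotopic in $V$.*

**Lemma 2.3** ([7, 14]). *Let $q$ be a Minty point of a compact convex set $C\subset U$, and let $L=L(C,G)$. Then (3), run in the metric $G$, satisfies*

$$\|x_{n+1}-q\|_G^2\le\|x_n-q\|_G^2-(1-\tau^2L^2)\|x_n-u_n\|_G^2 .$$

*Proof.* Inequality (4) and $\langle\varphi(u_n),u_n-q\rangle\ge0$ give

$$\|x_{n+1}-q\|_G^2\le\|x_n-q\|_G^2-\|x_n-x_{n+1}\|_G^2+2\tau\langle\varphi(u_n),u_n-x_{n+1}\rangle,$$

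$$2\tau\langle\varphi(x_n),u_n-x_{n+1}\rangle\le\|x_n-x_{n+1}\|_G^2-\|x_n-u_n\|_G^2-\|u_n-x_{n+1}\|_G^2 .$$

Add these and use $2\tau\langle\varphi(u_n)-\varphi(x_n),u_n-x_{n+1}\rangle\le\tau^2L^2\|x_n-u_n\|_G^2+\|u_n-x_{n+1}\|_G^2$. □

## 3. Main results

We first describe the family of methods to which the negative result applies. We then prove the sufficient conditions, construct the obstruction, and combine the two.

For $T\ge1$, let $\Pi_T$ be the set of triples $(\lambda,\tau,\theta)$ such that

(C1): $0\le\lambda\le T$ and $0<\tau\le T$;

(C2): $0\le\theta\le\frac12$ and $\theta\lambda\le\tau$.

**Algorithm 3.1.** *Fix a metric $G$ and a point $x_0\in C$. For $n=0,1,\dots$ do the following.*

*Step 1. Select $(\lambda_n,\tau_n,\theta_n)\in\Pi_T$ by any rule, and put*

$$u_n=P_C^G[x_n-\lambda_n\varphi_G(x_n)]. \tag{8}$$

*Step 2. Put*

$$x_{n+1}=P_C^G[(1-\theta_n)x_n+\theta_nu_n-\tau_n\varphi_G(u_n)]. \tag{9}$$

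**Remark 3.1.** (i) The choice $\lambda_n=\theta_n=0$ gives (2). The choice $\theta_n=0$ gives (3) with two independent, possibly adaptive, stepsizes.

(ii) Consider the method of [18], with the identity as its pseudocontractive operator. For constants $\kappa,\varsigma,\varpi\in(0,1)$ and $\zeta\in(0,2)$, it takes the largest $\lambda_n\in\{\kappa\varsigma^j:j\ge0\}$ with $\lambda_n\|\varphi(u_n)-\varphi(x_n)\|\le\varpi\|u_n-x_n\|$. If $u_n\neq x_n$, it computes the right-hand side $y_n$ of (9) with

$$\theta_n=\zeta(1-\varpi)\frac{\|x_n-u_n\|^2}{\|d_n\|^2},\qquad \tau_n=\theta_n\lambda_n,\qquad d_n=x_n-u_n+\lambda_n\varphi(u_n). \tag{10}$$

By (4), $\langle d_n,x_n-u_n\rangle\ge(2-\varpi)\|x_n-u_n\|^2$. Hence $\theta_n\le\zeta(1-\varpi)/(2-\varpi)^2<\frac12$, and the parameters lie in $\Pi_1$. The method then takes a viscosity step $x_{n+1}=P_C[y_n+\alpha_n(\beta\psi(x_n)-\Phi y_n)]$, where $\beta$ is a constant, $\psi$ is a contraction and $\Phi$ is bounded linear.

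**Definition 3.1.** (i) The operator $\varphi$ is *reliable* if (3), run in the metric $G$, satisfies $\mathrm{dist}(x_n,VI(C,\varphi))\to0$ for every nonempty compact convex $C\subset U$, every $G$, every $x_0\in C$ and every $\tau>0$ with $\tau L(C,G)<\frac12$.

(ii) It *has a trap* at $p\in U$ if, for all $T\ge1$ and $\sigma\in(0,1)$, there are a three-dimensional compact convex set $C\subset U$ and a metric $G$ such that:

- $VI(C,\varphi)=\{p\}$ and $L(C,G)\ge1$;
- for all $x_0\in C$ outside a set of relative volume at most $\sigma$, every sequence generated by Algorithm 3.1 satisfies $\inf_n\|x_n-p\|>0$.

Since $L(C,G)\ge 1$, a trap covers all stepsizes up to $T/L(C,G)$. In particular, an operator with a trap is not reliable.

**Proposition 3.1.** *The operator $\varphi$ is reliable if (i) every nonempty compact convex subset of $U$ has a Minty point, or (ii) $\varphi$ is acyclic.*

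*Proof.* By compactness, it suffices to show that every cluster point of (3) is a solution. In case (i), this follows from Lemma 2.3, which gives $x_n-u_n\to0$.

In case (ii), let $S$ be the continuous map sending $x_n$ to $x_{n+1}$, and let $L=L(C,G)$. Solutions are fixed by $S$. Suppose that $x\in C$ is not a solution, so that $u=P_C^G[x-\tau\varphi_G(x)]\ne x$. Nonexpansiveness gives $\|Sx-u\|_G\le\tau L\|x-u\|_G$. Therefore

$$\|Sx-x\|_G\ge(1-\tau L)\|x-u\|_G,\qquad \|v-u\|_G\le\|x-u\|_G\quad\forall v\in[x,Sx].$$

By (4), $\tau\langle\varphi(u),Sx-x\rangle\le-\|Sx-x\|_G^2$. For $v\in[x,Sx]$ we obtain

$$\tau\langle\varphi(v),Sx-x\rangle\le-(1-2\tau L)\|x-u\|_G\|Sx-x\|_G<0 .$$

Thus $[x,Sx]$ is descending.

Suppose that a cluster point $\bar x$ is not a solution. Then no $x_n$ is a solution, so every $[x_n,x_{n+1}]$ is descending. Take $j>i+1$ with $x_i$ and $x_j$ close to $\bar x$. The segment $[x_j,x_{i+1}]$ is then close to $[\bar x,S\bar x]$, hence descending. The polygon $x_{i+1},\dots,x_j,x_{i+1}$ contradicts acyclicity. □

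Part (i) below is a variant of the criterion of Crouzeix and Ferland [6]. Part (ii) is close to an argument of Aussel and Hadjisavvas [2].

**Proposition 3.2.** *Let $Z$ be thin.*

*(i) If $b_x$ is nonnegative for every $x\notin Z$, then $\varphi$ is pseudomonotone off its zeros.*

*(ii) If $\varphi$ is pseudomonotone off its zeros, then every nonempty compact convex $C\subset U$ has a Minty point.*

*(iii) If $\varphi$ is real-analytic and integrable, then it is acyclic.*

*Proof.* (i) Suppose that $x\notin Z$ and $\langle\varphi(x),y-x\rangle\ge0>\langle\varphi(y),y-x\rangle$. As in [17, 18], adding a small positive multiple of $\varphi(x)$ to $y$ makes both inequalities strict. After a small translation, $[x,y]$ misses $Z$. Put $v=y-x$, $\varphi_t=\varphi(x+tv)$ and $h(t)=\langle\varphi_t,v\rangle$. The vector $v-h(t)\varphi_t/\|\varphi_t\|^2$ is orthogonal to $\varphi_t$. Inserting it in $b_{x+tv}$ gives

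$$h'(t)=\langle D\varphi(x+tv)v,v\rangle\ge-K|h(t)|,\quad t\in[0,1],$$

for some constant $K$. Since $h(0)>0$, Gronwall's inequality gives $h(1)>0$, a contradiction.

(ii) Apply Lemma 2.1 to $K(y)=\{x\in C:\langle\varphi(y),y-x\rangle\ge0\}$. If its hypothesis failed, some convex combination $x=\sum t_iy_i$ would satisfy $\langle\varphi(y_i),y_i-x\rangle<0$ for all $i$. After a small common translation inside $U$, we may assume $x\notin Z$. Then (6) gives $\langle\varphi(x),y_i-x\rangle<0$ for all $i$. Summing with the weights $t_i$ yields $0<0$.

(iii) Suppose that $y_1,\dots,y_m,y_1$ is a descending polygon. It is null-homotopic in the union $\Delta$ of the triangles $\mathrm{co}\{y_1,y_i,y_{i+1}\}$. After a small translation, the polygon is still descending and $\Delta\cap Z=\emptyset$.

By compactness, there are $v_1,\dots,v_N\in\Delta$ such that the sets $\{x:\langle\varphi(x),\varphi(v_j)\rangle>0\}$ cover $\Delta$. Choose an affine subspace $X\supset\Delta$, of finite dimension at least three, whose direction space contains every $\varphi(v_j)$. The restriction of $\omega$ to $X\cap U$ is analytic and satisfies $\omega\wedge d\omega=0$. It does not vanish on a relatively open set $V\supset\Delta$.

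Mollify a periodic, piecewise affine parametrization of the polygon. The new velocity is a convex combination of the velocities on nearby edges, so $\omega$ is negative on it when the mollification is fine enough. The new curve is also homotopic to the polygon in $V$. This contradicts Lemma 2.2. □

The obstruction rests on a fact about $2\times2$ matrices. We write $|\cdot|$ for the Euclidean norm. Given $a\in\mathbb R$ and $s>0$, put $c=|a|+1$, $\delta=1/(6c)$ and

$$A=\begin{pmatrix}-1&-s\\ s&as^2\end{pmatrix},\qquad Q=\begin{pmatrix}1-\delta&0\\0&cs^2\end{pmatrix},\qquad B=A+Q. \tag{11}$$

Define a norm on $\mathbb R^2$ by $W(w)=|\delta w_1+sw_2|+|w_2|$.

**Proposition 3.3.** *For every $a\in\mathbb R$ and $T\ge1$ there are $s,\mu>0$ such that the following hold for all $w\in\mathbb R^2$ and $(\lambda,\tau,\theta)\in\Pi_T$.*

*(i) $|(A+tQ)w|\ge\mu|w|$ for every $t\ge1$.*

*(ii) If $D$ is diagonal with entries in $[0,1]$ and $N=(1-\theta)I+(\theta I-\tau A)D(I-\lambda A)$, then $|Nw|\ge\frac14|w|$.*

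*(iii) If $M=(I+\tau Q)^{-1}\big[I+\lambda\big(\tfrac{\theta}{\tau}I-A\big)(I+\lambda Q)^{-1}\big]$, then $W(w-\tau MBw)\ge(1+\mu\tau)W(w)$.*

*Proof.* The constants in $O(\cdot)$ depend only on $a$ and $T$.

(i) We have $\det(A+tQ)=s^2[(t(1-\delta)-1)(a+tc)+1]$ and $a+tc>0$. If the factor $t(1-\delta)-1$ is negative, then it is at least $-\delta$, and $t\le2$ gives $a+tc\le3c$. So the determinant is always at least $s^2/2$. Moreover, $|(A+tQ)w|\to\infty$ uniformly on the unit circle as $t\to\infty$. Hence (i) holds for each $s>0$, with a sufficiently small $\mu$.

(ii) At $s=0$ the matrix $N$ is diagonal, with entries at least $1-\theta\ge\frac12$. Passing to small $s$ changes it by $O(s)$.

(iii) Recall that $\lambda\theta/\tau\le1$. At $s=0$ the matrix $M$ is diagonal, with entries in $[(1+T)^{-1},2+T]$, and passing to small $s$ changes it by $O(s)$. Thus $M_{12},M_{21}=O(s)$, while $M_{11},M_{22}$ are bounded and at least $m_0=(2+2T)^{-1}$.

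Put $r=\delta w_1+sw_2$ and $\gamma=\delta^{-1}-a-c>0$. Then

$$Bw=\big(-r,\ \delta^{-1}sr-\gamma s^2w_2\big).$$

For $w'=w-\tau MBw$ and $r'=\delta w_1'+sw_2'$, this gives

$$\begin{aligned}w_2'&=(1+\tau M_{22}\gamma s^2)w_2+O(\tau s|r|),\\ r'&=(1+\tau\delta M_{11})r+O(\tau s^2|r|+\tau s^3|w_2|).\end{aligned}$$

Consequently,

$$W(w')-W(w)\ge\tau\big[(\delta m_0-O(s))|r|+(\gamma m_0-O(s))s^2|w_2|\big].$$

Fix $s$ small, and then $\mu$ small. □

**Theorem 3.1.** *Let $\varphi$ be of class $C^1$ and let $\varphi(p)\ne0$. If $b_p$ is neither symmetric nor nonnegative, then $\varphi$ has a trap at $p$.*

*Proof.* Fix $T$ and $\sigma$, and write $b=b_p$.

*Step 1. The metric.* The vectors $v$ with $b(v,v)<0$ form a nonempty open subset of $\varphi(p)^\perp$. Those with $b(v,\cdot)=b(\cdot,v)$ form a proper subspace. Hence there are $e_1,e\in\varphi(p)^\perp$ with $b(e_1,e_1)=-1$ and $b(e_1,e)-b(e,e_1)=2$. By adding a multiple of $e_1$ to $e$, we arrange that $b(e_1,e)=1$ and $b(e,e_1)=-1$.

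Let $a=b(e,e)$ and take $s,\mu$ from Proposition 3.3. Put $e_2=se$ and $e_3=\varphi(p)/\|\varphi(p)\|^2$. The vectors $e_1,e_2,e_3$ are independent; let $Y$ be their span. Choose $G$ so that they are orthonormal, while $Y^\perp$ stays orthogonal to $Y$ and keeps its inner product.

Identify $p+w_1e_1+w_2e_2+ze_3$ with $x=(w,z)\in\mathbb R^2\times\mathbb R$. For feasible sets in $p+Y$, only the component of $\varphi_G$ in $Y$ matters. Its coordinates are $F_i=\langle\varphi,e_i\rangle$. We therefore work in Euclidean $\mathbb R^3$ with $F=(f,g)$, where $f$ has values in $\mathbb R^2$. Near the origin, $F$ is Lipschitz and

$$R(x):=f(x)-Aw=o(|w|)+O(|z|),\qquad g(x)=1+O(|x|). \tag{12}$$

*Step 2. The feasible set.* For small $\varepsilon>0$, put $k(x)=1-z/\varepsilon^2$ and consider the ellipsoid

$$E=\{x:\langle Qw,w\rangle\le\varepsilon^2(1-k(x)^2)\}.$$

An outer normal at $x\in\partial E$ is $\nu(x)=(Qw,-k(x))$. On $E$ we have $|w|=O(\varepsilon)$ and $0\le z\le2\varepsilon^2$, so $R=o(\varepsilon)$. There is thus $K_0\ge1$, depending only on $A$ and $Q$, such that for small $\varepsilon$

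$$|f|\le K_0\varepsilon\ \text{ and }\ g\ge\tfrac34\ \text{ on }E,\qquad |Qw|\ge\varepsilon/K_0\ \text{ if }\langle Qw,w\rangle\ge\varepsilon^2/2. \tag{13}$$

Put $k_0=1/(4K_0^2)$ and

$$C=\{x\in E:k(x)\ge k_0\},\qquad \Sigma=C\cap\partial E .$$

On $\Sigma$ we have $z\le z(2-z/\varepsilon^2)=\langle Qw,w\rangle$. Hence $R(x)=o(|w|)$ on $\Sigma$, uniformly in $\varepsilon$.

The map $(w,z)\mapsto(w/\varepsilon,z/\varepsilon^2)$ carries $C$ onto a convex body independent of $\varepsilon$. So we can fix $\sigma_1>0$ such that $\{x\in C:|w|<\sigma_1\varepsilon\}$ has relative volume at most $\sigma$ for every $\varepsilon$.

We now take $\varepsilon$ sufficiently small. All estimates below are uniform over $\Pi_T$, and their constants are independent of $\varepsilon$ except in Step 6. Letting $x\to0$ in $\Sigma$ with $w_2=0$ in (12) shows that $L(C,G)\ge1$.

*Step 3. A formula for the projections.* Let $\bar x,y\in C$, $t>0$ and $x'=P_E[\bar x-tF(y)]$. Then

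$$\bar x-x'=tF(y)+m\nu(x'), \tag{14}$$

where $m\ge0$, and $m=0$ unless $x'\in\partial E$. We claim that $x'\in C$, so that $x'=P_C[\bar x-tF(y)]$.

Suppose that $k(x')<k_0$. Then $z'>\bar z$, and the last coordinate of (14) gives $mk(x')\ge3t/4$. Hence $0<k(x')<k_0$, $m\ge3tK_0^2$ and $x'\in\partial E$. It follows that

$$\langle Qw',w'\rangle\ge\varepsilon^2(1-k_0^2)\ge\langle Q\bar w,\bar w\rangle .$$

The Cauchy–Schwarz inequality for $Q$ now gives $\langle Qw',\bar w-w'\rangle\le0$. But (13) and (14) give

$$\langle Qw',\bar w-w'\rangle\ge|Qw'|\,\big(m|Qw'|-tK_0\varepsilon\big)>0 .$$

This proves the claim. Since $m|\nu(x')|$ is the distance from $\bar x-tF(y)$ to $E$, we also have

$$mk(x')\le t|F(y)|\le t\,(g(y)+K_0\varepsilon),\qquad\text{and so } m=O(t). \tag{15}$$

One iteration from $x\in C$ therefore produces points $u=(w_u,z_u)$ and $x^+=(w^+,z^+)$ with

$$x-u=\lambda F(x)+m'\nu(u),\qquad x-x^+=\theta(x-u)+\tau F(u)+m\nu(x^+), \tag{16}$$

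where $0\le m'=O(\lambda)$ and $0\le m=O(\tau)$. With $D=(I+m'Q)^{-1}$, the first two coordinates read

$$w_u=D(w-\lambda f(x)),\qquad (I+mQ)w^+=(1-\theta)w+\theta w_u-\tau f(u).$$

Substituting $f=Aw+R$ and using Proposition 3.3(ii), we obtain

$$|(I+mQ)w^+|\ge\tfrac14|w|-O\big(|R(x)|+|R(u)|\big). \tag{17}$$

*Step 4. The solution is unique.* The origin is a solution, because $F(0)=(0,0,1)$ and $z\ge0$ on $C$. If $x$ is any solution, (14) gives $F(x)+m\nu(x)=0$. Thus $m=g(x)/k(x)>0$ and $x\in\Sigma$. It follows that

$$\big(A+k(x)^{-1}Q\big)w=Aw-f(x)/g(x).$$

For small $\varepsilon$, the right-hand side has norm at most $\frac\mu2|w|$. Proposition 3.3(i) gives $w=0$, and then $z=0$.

*Step 5. The surface $\Sigma$ is invariant.* Let $x\in\Sigma$ and put $\hat\nu=g(x)\nu(x)/k(x)$. Then $F(x)+\hat\nu=O(|w|)$, and $x=P_C[x+t\hat\nu]$ for all $t\ge0$. Nonexpansiveness and $\theta\lambda\le\tau$ give

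$$\begin{aligned}|x-u|&\le\lambda|F(x)+\hat\nu|=O(\lambda|w|),\\ |x-x^+|&\le\theta|x-u|+\tau|F(u)+\hat\nu|=O(\tau|w|).\end{aligned} \tag{18}$$

For every $y\in C$ we have $\langle F(y),\nu(x)\rangle\le O(\varepsilon^2)-\frac34k_0\le-\frac12k_0$. If $\lambda>0$, the point $x-\lambda F(x)$ therefore lies strictly beyond the supporting plane of $E$ at $x$. If $\lambda=0$, then $u=x$. In both cases $u\in\Sigma$. Similarly,

$$\langle\theta(x-u)+\tau F(u),\nu(x)\rangle\le\tau\big(O(\varepsilon)-\tfrac12k_0\big)<0 .$$

So the point projected in (9) lies outside $E$, and $x^+\in\Sigma$.

Since $x,u\in\Sigma$ and $|w_u|=O(|w|)$, the error term in (17) is at most $|w|/8$ for small $\varepsilon$. As $m$ is bounded, there is $c_1\in(0,1)$ with

$$W(w^+)\ge c_1W(w),\quad\forall x\in\Sigma. \tag{19}$$

*Step 6. The solution repels.* Keep $\varepsilon$ fixed and let $x\to0$ in $\Sigma$. By (12) and (18), the last coordinates in (16) give

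$$m'=\lambda(1+O(|w|)),\qquad m=\tau(1+O(|w|)).$$

The first two coordinates then become

$$\begin{aligned}(I+\lambda Q)(w-w_u)&=\lambda Bw+o(\lambda|w|),\\ (I+\tau Q)(w-w^+)&=\tau Bw+(\theta I-\tau A)(w-w_u)+o(\tau|w|).\end{aligned}$$

Using $\theta\lambda\le\tau$ once more, we find $w^+=w-\tau MBw+o(\tau|w|)$. By Proposition 3.3(iii), there is $\rho>0$ such that

$$W(w^+)\ge(1+\tfrac12\mu\tau)W(w)\quad\text{whenever }x\in\Sigma\text{ and }W(w)\le\rho. \tag{20}$$

Together with (19), this gives $W(w^+)\ge\min\{W(w),c_1\rho\}$ on all of $\Sigma$. Hence a sequence that enters $\Sigma\setminus\{0\}$ stays at a positive distance from the origin from then on.

*Step 7. General starting points.* Start at a point of $C$ with $|w|\ge\sigma_1\varepsilon$. Call an iteration *free* if $m=0$ in (16). By (15) and (16), we always have $z-z_u\ge-\lambda K_0\varepsilon$ and $|w-w_u|=O(\lambda\varepsilon)$. In a free iteration, therefore,

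$$z-z^+\ge\tau\big(\tfrac34-K_0\varepsilon\big)\ge\tfrac12\tau,\qquad |w-w^+|=O(\tau\varepsilon).$$

Since $0\le z\le\varepsilon^2$ on $C$, an initial string of free iterations changes $w$ by $O(\varepsilon^3)$ in total. Thus $|w|\ge\sigma_1\varepsilon/2$ along this string. If every iteration is free, we are done.

Otherwise, the first iteration that is not free ends on $\Sigma$. It ends at a point with $w^+\ne0$, by (17) and $R=o(\varepsilon)$. Step 6 now completes the proof. □

We can now prove the classification.

**Theorem 3.2.** *Let $Z$ be thin. Assume that $\varphi$ is real-analytic, or else that the points $x\notin Z$ at which $b_x$ is not symmetric are dense in $U$. Then the following are equivalent:*

*(a) $\varphi$ is reliable;*

*(b) $\varphi$ has no trap;*

*(c) $\varphi$ is pseudomonotone off its zeros, or $\varphi$ is integrable.*

*Proof.* The implication (a)⇒(b) was noted after Definition 3.1. The implication (c)⇒(a) follows from Propositions 3.1 and 3.2(ii),(iii), because under our assumptions an integrable $\varphi$ must be analytic.

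Assume (b), and suppose that $\varphi$ is not integrable. We claim that $b_x$ is nonsymmetric on a dense subset of $U$. Only the analytic case needs proof. There, for suitable fixed $v_1,v_2,v_3$, the analytic function $x\mapsto(\omega\wedge d\omega)_x(v_1,v_2,v_3)$ is not identically zero. Since $U$ is connected, it is nonzero on a dense set, as claimed.

By Theorem 3.1, $b_x$ is nonnegative on this dense set. Both $D\varphi(x)$ and the orthogonal projection onto $\varphi(x)^\perp$ are continuous on $U\setminus Z$. Hence $b_x$ is nonnegative for all $x\notin Z$, and Proposition 3.2(i) gives (c). □

**Corollary 3.1.** *Let $\varphi$ be real-analytic, with invertible derivative at each of its zeros. Then $\varphi$ is reliable if and only if it is pseudomonotone or integrable.*

*Proof.* The zeros are isolated, so Theorem 3.2 applies. It remains to show that if (6) holds off $Z$, then it holds at each $x\in Z$. Suppose that $\langle\varphi(y),y-x\rangle<0$. Then $y\notin Z$, and $\langle\varphi(y),x'-y\rangle>0$ for $x'$ near $x$. Thus $x'\mapsto\langle\varphi(x'),x'-y\rangle$ is nonnegative near $x$ and vanishes at $x$. Its gradient there, $D\varphi(x)^*(x-y)$, must be zero. This is impossible, since $x\neq y$. □

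**Corollary 3.2.** *Let $\varphi$ be real-analytic, with arbitrary zero set. Then $\varphi-q$ is reliable for every $q\in H$ if and only if $\varphi$ is monotone or a gradient.*

*Proof.* For a monotone operator, (1) has a solution on each compact convex set by Schauder's theorem, and this solution is a Minty point. A gradient is acyclic, because its potential decreases strictly along descending segments. Both classes are invariant under shifts, so Proposition 3.1 gives sufficiency.

Suppose that $\varphi$ is in neither class. By the Poincaré lemma and analyticity, $D\varphi\ne D\varphi^*$ on a dense set. Also, $D\varphi$ fails to be positive semidefinite on a nonempty open set. Take $p$ in both sets. Choose $v$ with $\langle D\varphi(p)v,v\rangle<0$ and $v':=(D\varphi(p)-D\varphi(p)^*)v\ne0$. Since $\dim H\ge3$, there is $q$ such that $\varphi(p)-q$ is nonzero and orthogonal to $v$ and $v'$. By Theorem 3.1, $\varphi-q$ has a trap. □

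Of the two alternatives in (c), only the first can survive all small perturbations.

**Corollary 3.3.** *Let $\varphi$ be of class $C^1$, with $Z$ thin, and suppose that it is not pseudomonotone off its zeros. Then there are $p\in U$ and a skew operator $J$ of rank two such that $\varphi+tJ(\cdot-p)$ has a trap for every real $t$, with at most one exception.*

*Proof.* By Proposition 3.2(i), some $b_p$ is not nonnegative. Choose $J$ with range in $\varphi(p)^\perp$. The perturbation preserves $\varphi(p)$ and the quadratic form of $b_p$. The perturbed form is symmetric for at most one $t$, so Theorem 3.1 applies to all other $t$. □

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, define $\tilde\varphi(x,y)=(\varphi(x),0)$ on $U\times\mathbb R^2$. Then (c) holds if and only if $\tilde\varphi$ satisfies Definition 3.1(i) for the single metric $G=I$ on $H\oplus\mathbb R^2$.*

*Proof.* Let $\tilde C\subset U\times\mathbb R^2$ be compact and convex. Any point of $\tilde C$ lying above a Minty point of its image in $U$ is a Minty point for $\tilde\varphi$. A descending polygon for $\tilde\varphi$ projects to one for $\varphi$. Hence (c) is sufficient, by Propositions 3.1 and 3.2.

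If (c) fails, the proof of Theorem 3.2 shows that Theorem 3.1 applies at some $p$. Take $C$, $G$ and $Y$ from its proof, and let $\Lambda=\max\{\|v\|^2:v\in Y,\ \|v\|_G=1\}$. The quadratic form $\Lambda\|v\|_G^2-\|v\|^2$ on $Y$ is nonnegative and has rank at most two. It therefore equals $|\ell v|^2$ for some linear $\ell:Y\to\mathbb R^2$.

The map $x\mapsto(x,\ell(x-p))$ is an isometry from $C$, with the metric $\Lambda G$, onto a convex set $\tilde C$, and it preserves the form $\omega$. So (3) on $\tilde C$ with stepsize $\Lambda\tau$ corresponds to (3) on $C$ in the metric $G$ with stepsize $\tau$. The latter fails for all $\tau\le1$. □

The trap also survives the viscosity step of [18].

**Corollary 3.5.** *Under the assumptions of Theorem 3.1, let $C$ and $G$ be constructed with $T=1$. Run the method of Remark 3.1(ii) in the metric $G$. There are $\bar\alpha>0$ and a nonempty relatively open set $O\subset C$ such that $\inf_n\|x_n-p\|>0$ whenever $x_0\in O$ and $0\le\alpha_n\le\bar\alpha$ for all $n$.*

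*Proof.* Decreasing $\rho$ if necessary, we may assume that the compact set $K=\{x\in\Sigma:W(w)\ge c_1\rho/2\}$ is nonempty. Let $K_\eta$ be its closed $\eta$-neighbourhood in $C$ for the metric $G$, and fix $\eta_0>0$ with $p\notin K_{\eta_0}$. The line search gives $\lambda_n\ge\min\{\kappa,\varsigma\varpi/L(C,G)\}$. By (10) and compactness, there is $\tau_*>0$ such that $\tau_n\ge\tau_*$ whenever $x_n\in K_{\eta_0}$.

For $x\in K$, the point projected in (9), taken in $\mathbb R^3$, lies outside $E$ by Step 5. Moreover, $W(w^+)>c_1\rho/2$ by (19) and (20). Both conditions are open, and the triples in $\Pi_1$ with $\tau\ge\tau_*$ form a compact set. Hence there is $\eta\in(0,\eta_0]$ such that $x_n\in K_\eta$ implies $y_n\in K$.

Finally, $\|x_{n+1}-y_n\|_G\le\alpha_n\|\beta\psi(x_n)-\Phi y_n\|_G\le\eta$ if $\bar\alpha$ is small. Thus $K_\eta$ is invariant, and we take for $O$ its interior relative to $C$. □

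**Remark 3.2.** In the integrable case of Theorem 3.2, neither thinness nor analyticity can be omitted. On $\mathbb R^3=\mathbb C\times\mathbb R$, consider

$$\varphi(w,z)=\big((-1+i\chi_1(|w|^2))w,\ \chi_2(|w|^2)\big),\qquad 0\le\chi_1\le\tfrac12,$$

with either of the following choices.

- Let $\chi_1\equiv\frac12$ and $\chi_2\equiv0$. Then $\varphi$ is linear and $Z$ is a line.
- Let $\chi_1,\chi_2$ be smooth and nonnegative, with $\chi_1(t)>0$ exactly for $t>1$ and $\chi_2(t)>0$ exactly for $t<1$. Then $\varphi$ is $C^\infty$ and $Z=\emptyset$.

In cylindrical coordinates, $\omega=-r\,dr+\chi_1r^2\,d\vartheta+\chi_2\,dz$. In both cases $\omega\wedge d\omega=0$, so $\varphi$ is integrable. On the disc $\{|w|\le2,\ z=0\}$, the origin is the only solution. Before its final projection, one iteration of (3) multiplies $w$ by

$$1+t(1-i\chi')(1+\tau-i\tau\chi),$$

for some $t>0$ and $\chi,\chi'\in[0,\frac12]$. This number has real part greater than one. Hence $|w|$ never decreases, and $\varphi$ is not reliable.
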